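\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{geometry,indentfirst,float,lmodern}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm,algorithmic,caption}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{A short proof of uniform ergodicity of the P\'olya-Gamma block Gibbs
sampler for Bayesian logistic linear mixed models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{wang2018} showed that the P\'olya-Gamma two-block Gibbs sampler for
logistic linear mixed models is uniformly ergodic under normal and truncated
Gamma priors. We give a short proof of their theorem. By Chebyshev's integral
inequality, the transition density is at least a constant multiple of the
posterior density itself. The argument needs no estimate for the P\'olya-Gamma
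or Gamma distribution, no matrix inequality and no drift function. It also
allows arbitrary shape parameters and gives a larger minorization constant.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A logistic linear mixed model relates binomial responses $Y_1,\dots,Y_N$ to
fixed effects $\bm\beta\in\mathbb R^p$ and random effects
$\bm u=(\bm u_1^T,\dots,\bm u_r^T)^T\in\mathbb R^q$, where the block $\bm u_j$
has length $q_j\ge1$ and precision $\tau_j>0$. Collect the effects in
$\bm\eta=(\bm\beta^T,\bm u^T)^T$, and the known design vectors of observation
$i$ in $\bm m_i=(\bm x_i^T,\bm z_i^T)^T\in\mathbb R^{p+q}$. The model is
\begin{equation}
\label{eq:model}
\begin{aligned}
Y_i\mid\bm\eta&\overset{\text{ind}}{\sim}
 \text{Binomial}\Big(n_i,\frac{e^{\bm m_i^T\bm\eta}}{1+e^{\bm m_i^T\bm\eta}}\Big),
 && i=1,\dots,N,\\
\bm u_j\mid\tau_j&\overset{\text{ind}}{\sim}N(\bm0,\tau_j^{-1}\bm I_{q_j}),
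 && j=1,\dots,r.
\end{aligned}
\end{equation}
Once priors are placed on $\bm\beta$ and $\bm\tau=(\tau_1,\dots,\tau_r)$,
posterior expectations given the data $\bm y=(y_1,\dots,y_N)$ are usually
computed by Markov chain Monte Carlo. The P\'olya-Gamma latent variables of
\citet{polson2013} make $\bm\eta$ conditionally normal, which leads to a
convenient Gibbs sampler.

For binary regression with a normal prior and no random effects,
\citet{choi2013} showed that this sampler is uniformly ergodic.
\citet{wang2018} obtained the same conclusion for \eqref{eq:model} with
truncated Gamma priors on the precisions, under a condition on the shape
parameters. Their proof builds a minorizing density from three separate sets of
estimates: matrix inequalities for the normal conditional, inequalities for
hyperbolic cosines for the P\'olya-Gamma variables, and a differential
inequality for incomplete gamma functions for the precisions.
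\citet{nishimura2023} studied logistic regression under shrinkage priors. They
handle general local scale distributions by a stochastic monotonicity property,
and rely on \citet{choi2013} for the P\'olya-Gamma variables. Mixed models with
improper priors are treated by \citet{rao2021}.

The simplest earlier approach that we know is due to \citet{brown2026}, who
avoid a one-step global minorization. For binary logistic regression they bound
the second moment of the next state through matrix inequalities, use Markov's
inequality to reach a ball, and minorize the kernel on that ball. Together these
give a minorization in two steps. They also obtain convergence in weighted
norms, and a qualitative criterion for two-variable Gibbs samplers based on the
form of the target. Their method can be adapted to \eqref{eq:model}.

Here we show that a one-step global minorization takes less work than either
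route, provided that the minorizing density is taken to be the posterior. As in
\citet{choi2013} and \citet{wang2018}, we first bound the normalizing constant
of the normal conditional. Their bound is immediate if this constant is left as
an integral. All the remaining estimates are replaced by the inequality
$L(s+s')\ge L(s)L(s')$, which holds for the Laplace transform $L$ of any
probability distribution on $[0,\infty)$. This is a case of Chebyshev's
classical integral inequality \citep{hardy1952}, and its proof takes one line.
No drift function, moment bound or ball is needed.

Section~\ref{sec:gibbs} describes the sampler. Section~\ref{sec:proof} contains
the theorem and its proof, followed by remarks on the constant.
Section~\ref{sec:discussion} closes with a brief discussion.

\section{Two-block Gibbs sampler}
\label{sec:gibbs}

The priors and the sampler are those of \citet{wang2018}. A priori,
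$\bm\beta,\tau_1,\dots,\tau_r$ are independent,
$\bm\beta\sim N_p(\bm Q^{-1}\bm\mu_0,\bm Q^{-1})$ with $\bm Q$ positive
definite, and $\tau_j$ follows the truncated Gamma$(a_j,b_j,\tau_0)$
distribution. The latter has density proportional to
$v^{a_j-1}e^{-b_jv}I(v\ge\tau_0)$, where $b_j>0$ and $\tau_0>0$, and is proper
for every real $a_j$.

For $i=1,\dots,N$, let $f_i$ be the density of the P\'olya-Gamma distribution
$\text{PG}(n_i,0)$ on $(0,\infty)$. Theorem~1 of \citet{polson2013} states that
\begin{equation}
\label{eq:pg}
\frac{e^{y_i\psi}}{(1+e^{\psi})^{n_i}}
=2^{-n_i}e^{(y_i-n_i/2)\psi}\int_0^\infty e^{-\omega_i\psi^2/2}f_i(\omega_i)\,d\omega_i,
\qquad\psi\in\mathbb R.
\end{equation}
Put $\psi=\bm m_i^T\bm\eta$ and keep $\bm\omega=(\omega_1,\dots,\omega_N)$ as
latent variables. The posterior of $(\bm\eta,\bm\tau)$ is then a marginal of the
density proportional to
\[
g(\bm\eta)\prod_{i=1}^N e^{-\omega_i(\bm m_i^T\bm\eta)^2/2}f_i(\omega_i)
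\prod_{j=1}^r e^{-\tau_j\bm u_j^T\bm u_j/2}f_{N+j}(\tau_j),
\]
where $f_{N+j}$ is the truncated Gamma$(a_j+q_j/2,b_j,\tau_0)$ density and
\[
g(\bm\eta)=\exp\Big(\bm\eta^T\bm\mu-\frac12\bm\beta^T\bm Q\bm\beta\Big),
\qquad
\bm\mu=\sum_{i=1}^N\Big(y_i-\frac{n_i}2\Big)\bm m_i+(\bm\mu_0^T,\bm0^T)^T.
\]

The $\omega_i$ and the $\tau_j$ enter this expression in the same way, so we
give them a common name. Let
$\bm w=(\bm\omega,\bm\tau)\in\mathsf W=[0,\infty)^N\times[\tau_0,\infty)^r$, and
define the nonnegative functions
\[
s_i(\bm\eta)=\tfrac12(\bm m_i^T\bm\eta)^2\quad(i\le N),\qquad
s_{N+j}(\bm\eta)=\tfrac12\bm u_j^T\bm u_j\quad(j\le r).
\]
With products over $l$ always running from $1$ to $N+r$, the joint density is
\begin{equation}
\label{eq:joint}
\pi(\bm\eta,\bm w\mid\bm y)=\frac{g(\bm\eta)}{C}\prod_l e^{-s_l(\bm\eta)w_l}f_l(w_l).
\end{equation}
The normalizing constant $C>0$ is finite because the priors are proper and the
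binomial likelihood is bounded.

Write $L_l(s)=\int_0^\infty e^{-sv}f_l(v)\,dv\in(0,1]$ for $s\ge0$. Integrating
$\bm w$ out of \eqref{eq:joint} gives
\begin{equation}
\label{eq:w}
\pi(\bm\eta\mid\bm y)=\frac{g(\bm\eta)}{C}\prod_l L_l(s_l(\bm\eta)),
\qquad
\pi(\bm w\mid\bm\eta,\bm y)=\prod_l\frac{e^{-s_l(\bm\eta)w_l}f_l(w_l)}{L_l(s_l(\bm\eta))}.
\end{equation}
The other conditional density is
\begin{equation}
\label{eq:eta}
\pi(\bm\eta\mid\bm w,\bm y)=\frac{g(\bm\eta)}{c(\bm w)}\prod_l e^{-s_l(\bm\eta)w_l},
\qquad
c(\bm w)=\int_{\mathbb R^{p+q}}g(\bm\eta)\prod_l e^{-s_l(\bm\eta)w_l}\,d\bm\eta.
\end{equation}
The last integrand equals
$\exp\{\bm\eta^T\bm\mu-\bm\eta^T\bm\Sigma(\bm w)\bm\eta/2\}$, where
\[
\bm\Sigma(\bm w)=\sum_{i=1}^N\omega_i\bm m_i\bm m_i^T
+\operatorname{diag}(\bm Q,\tau_1\bm I_{q_1},\dots,\tau_r\bm I_{q_r})
\]
is positive definite. Hence $0<c(\bm w)<\infty$ for every $\bm w\in\mathsf W$.
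The sampler alternates between the two conditionals, which in terms of named
distributions reads as follows.

\begin{algorithm}[H]
\caption*{\textbf{Algorithm:} Moving from $\bm\eta^{(m)}$ to
$(\bm w^{(m+1)},\bm\eta^{(m+1)})$}
\begin{algorithmic}[1]
\STATE With $\bm\eta=\bm\eta^{(m)}$, generate the coordinates of $\bm w^{(m+1)}$
independently:
\[
\omega_i\sim\text{PG}(n_i,|\bm m_i^T\bm\eta|),\qquad
\tau_j\sim\text{truncated Gamma}\big(a_j+q_j/2,\;b_j+\bm u_j^T\bm u_j/2,\;\tau_0\big).
\]
\STATE With $\bm\Sigma=\bm\Sigma(\bm w^{(m+1)})$, generate
$\bm\eta^{(m+1)}\sim N_{p+q}(\bm\Sigma^{-1}\bm\mu,\bm\Sigma^{-1})$.
\end{algorithmic}
\end{algorithm}

\section{Uniform ergodicity of the two-block Gibbs sampler}
\label{sec:proof}

The sequence $\bm\Psi=\{\bm\eta^{(m)}\}_{m\ge0}$ is a Markov chain. Its kernel
$K$ has density
\begin{equation}
\label{eq:mtd}
k(\bm\eta\mid\bm\eta')=\int_{\mathsf W}\pi(\bm\eta\mid\bm w,\bm y)\,
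\pi(\bm w\mid\bm\eta',\bm y)\,d\bm w.
\end{equation}
Both steps of the algorithm preserve \eqref{eq:joint}, so the distribution $\Pi$
with density $\pi(\bm\eta\mid\bm y)$ satisfies $\Pi K=\Pi$. The chain is called
uniformly ergodic if there are constants $G<\infty$ and $t\in[0,1)$ such that,
for all $\bm\eta'$ and all $m\ge1$,
\[
\|K^m(\bm\eta',\cdot)-\Pi\|:=\sup_{A\text{ Borel}}|K^m(\bm\eta',A)-\Pi(A)|\le G\,t^m.
\]
Such a bound passes to the full sampler with a delay of one iteration. Indeed,
$(\bm w^{(m+1)},\bm\eta^{(m+1)})$ is produced from $\bm\eta^{(m)}$ by a fixed
kernel that carries $\Pi$ to \eqref{eq:joint}, and applying a kernel cannot
increase total variation distance.

The following result contains Theorem~1 of \citet{wang2018}, which assumes in
addition that $a_j+q_j/2\ge1$ for all $j$. Let
$\bm w_*=(0,\dots,0,\tau_0,\dots,\tau_0)$ be the coordinatewise smallest point
of $\mathsf W$.

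\begin{theorem}
\label{thm}
Let $a_j\in\mathbb R$ and $b_j>0$ for $j=1,\dots,r$, and put
$\delta=C/c(\bm w_*)>0$. Then
\begin{equation}
\label{eq:minor}
k(\bm\eta\mid\bm\eta')\ge\delta\,\pi(\bm\eta\mid\bm y)
\qquad\text{for all }\bm\eta,\bm\eta'\in\mathbb R^{p+q}.
\end{equation}
Consequently $\|K^m(\bm\eta',\cdot)-\Pi\|\le(1-\delta)^m$ for all $\bm\eta'$ and
all $m\ge1$, and $\bm\Psi$ is uniformly ergodic.
\end{theorem}

\begin{proof}
Since every $s_l$ is nonnegative, the integrand defining $c(\bm w)$ in
\eqref{eq:eta} is nonincreasing in each $w_l$. Thus
\begin{equation}
\label{eq:c}
c(\bm w)\le c(\bm w_*),\qquad\bm w\in\mathsf W.
\end{equation}
Next, let $V,V'$ be independent with density $f_l$. For $s,s'\ge0$,
\begin{equation}
\label{eq:cheb}
L_l(s+s')-L_l(s)L_l(s')
=\tfrac12E\big[(e^{-sV}-e^{-sV'})(e^{-s'V}-e^{-s'V'})\big]\ge0,
\end{equation}
because the two factors never have opposite signs.

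Abbreviate $s_l=s_l(\bm\eta)$ and $s_l'=s_l(\bm\eta')$. Substitute \eqref{eq:w}
and \eqref{eq:eta} into \eqref{eq:mtd}, and apply first \eqref{eq:c} and then
\eqref{eq:cheb}:
\begin{align*}
k(\bm\eta\mid\bm\eta')
&=\int_{\mathsf W}\frac{g(\bm\eta)}{c(\bm w)}
  \prod_l\frac{e^{-(s_l+s_l')w_l}f_l(w_l)}{L_l(s_l')}\,d\bm w\\
&\ge\frac{g(\bm\eta)}{c(\bm w_*)}\prod_l\frac{L_l(s_l+s_l')}{L_l(s_l')}
\;\ge\;\frac{g(\bm\eta)}{c(\bm w_*)}\prod_lL_l(s_l)
\;=\;\delta\,\pi(\bm\eta\mid\bm y).
\end{align*}
This proves \eqref{eq:minor}, and integrating over $\bm\eta$ shows that
$\delta\le1$.

What remains is Doeblin's standard argument
\citep[see][Theorem~8]{roberts2004}, which we include for completeness. Put
$t=1-\delta$. We claim that $K^m(\bm\eta',\cdot)=(1-t^m)\Pi+\nu_m$ for a
nonnegative measure $\nu_m$, necessarily of mass $t^m$. For $m=1$ this is
\eqref{eq:minor}. If it holds for $m$, then $\Pi K=\Pi$ and
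$\nu_mK\ge\delta t^m\Pi$ give $K^{m+1}(\bm\eta',\cdot)\ge(1-t^{m+1})\Pi$, which
is the claim for $m+1$. Therefore
$K^m(\bm\eta',A)-\Pi(A)=\nu_m(A)-t^m\Pi(A)$ is a difference of two numbers in
$[0,t^m]$, and its absolute value is at most $t^m$.
\end{proof}

\begin{remark}
The proof uses only that the $f_l$ are probability densities whose product is
concentrated on $\mathsf W$. It therefore applies unchanged when the $\tau_j$
have any independent prior densities on $[\tau_0,\infty)$ with
$E\tau_j^{q_j/2}<\infty$. In that case $f_{N+j}(v)$ is proportional to
$v^{q_j/2}$ times the prior density. As in \citet{wang2018}, the data, the
design vectors and the dimensions are unrestricted. Taking $r=0$ gives the
uniform ergodicity theorem of \citet{choi2013}, for binomial as well as binary
responses.
\end{remark}

\begin{remark}
\label{rem:explicit}
The constant $\delta$ has a lower bound in closed form. Suppose that $\bar w_l$
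is at least the mean of $f_l$ for each $l$. Jensen's inequality gives
$L_l(s)\ge e^{-s\bar w_l}$, so
$C=\int g(\bm\eta)\prod_lL_l(s_l(\bm\eta))\,d\bm\eta\ge c(\bar{\bm w})$.
Evaluating two Gaussian integrals,
\[
\delta\ge\frac{c(\bar{\bm w})}{c(\bm w_*)}
=\frac{|\bm\Sigma(\bm w_*)|^{1/2}}{|\bm\Sigma(\bar{\bm w})|^{1/2}}
\exp\Big[-\frac12\bm\mu^T\big\{\bm\Sigma(\bm w_*)^{-1}
-\bm\Sigma(\bar{\bm w})^{-1}\big\}\bm\mu\Big].
\]
With $\alpha_j=a_j+q_j/2$, one may take
\[
\bar w_i=n_i/4,\qquad \bar w_{N+j}=\tau_0+\max(\alpha_j,1)/b_j.
\]
For the first choice, \eqref{eq:pg} gives
$L_i(s)=\cosh^{-n_i}(\sqrt{s/2})=1-n_is/4+O(s^2)$, so $f_i$ has mean $n_i/4$.
For the second, let $V$ have density $f_{N+j}$. The derivative of
$(v-\tau_0)f_{N+j}(v)$ integrates to zero over $(\tau_0,\infty)$, and hence
\[
b_jE(V-\tau_0)=1+(\alpha_j-1)E(1-\tau_0/V)\le\max(\alpha_j,1).
\]
\end{remark}

\begin{remark}
\label{rem:compare}
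The shorter proof also gives a larger constant. Let all $\alpha_j\ge1$, and put
$n=\sum_in_i$. In the present notation, the minorization constant
$\delta_{\mathrm{WR}}$ in the proof of \citet{wang2018} is the integral over
$\bm\eta$ of
\[
(2e^{1/4})^{-n}\,\frac{g(\bm\eta)}{c(\bm w_*)}\prod_{i=1}^Ne^{-n_is_i/2}
\prod_{j=1}^r\Big(\frac{b_j}{b_j+s_{N+j}}\Big)^{\alpha_j}e^{-\tau_0s_{N+j}}.
\]
By Remark~\ref{rem:explicit}, $L_i(s)\ge e^{-n_is/2}$. In the integral defining
$L_{N+j}(s)$, substitute $v=\rho x+(1-\rho)\tau_0$ with $\rho=b_j/(b_j+s)$ and
$x\ge\tau_0$. Since $v\ge\rho x$ and $(b_j+s)v=b_jx+\tau_0s$, this gives
$L_{N+j}(s)\ge\rho^{\alpha_j}e^{-\tau_0s}$. The displayed function is thus at
most $(2e^{1/4})^{-n}\delta\,\pi(\bm\eta\mid\bm y)$, and so
$\delta\ge(2e^{1/4})^{n}\,\delta_{\mathrm{WR}}$.
\end{remark}

\section{Discussion}
\label{sec:discussion}

The proof rests on two features of the joint density \eqref{eq:joint}. First,
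the normal conditional is still proper at the smallest value $\bm w_*$ of the
latent vector. This is where $\tau_0>0$ and the positive definiteness of $\bm Q$
are used. Second, the current state acts on each latent coordinate separately,
through a nonincreasing exponential factor, so that Chebyshev's inequality
removes it from the lower bound. With $\tau_0=0$ or a flat prior on $\bm\beta$
one has $c(\bm w_*)=\infty$, and the argument does not apply.

Despite the gain in Remark~\ref{rem:compare}, $\delta$ can be very small for
large data sets, and $(1-\delta)^m$ should not be read as a sharp rate. The main
practical consequence remains the one noted by \citet{wang2018}: ergodic
averages of every function with a finite posterior second moment obey a central
limit theorem \citep{jones2004}.

\end{document}
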